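# Smallest games in which finite best-response algorithms cannot learn a unique Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujiwara-Greve and Nielsen showed that algorithms which remember $K$ periods and iterate best responses at most $n$ times can miss the unique, strict Nash equilibrium of a two-person game. We determine how small such a game can be. For all $K\ge1$ and $n\ge4$, the minimum size, measured by the larger action set, is exactly $2K+\lceil n/2\rceil+1$. An open set of games of this size defeats every mechanism in their class, while one randomized mechanism in the class converges almost surely in every smaller game with a unique, strict equilibrium. In the same range of $K$ and $n$, giving one player arbitrarily many actions saves at most two actions for the other. The results also correct the count of $K+n+2$ actions in the original construction.

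**Keywords** Algorithm · Learning · Nash equilibrium · Bounded memory · Curb set

## Introduction

This note answers two questions raised by the impossibility result of Fujiwara-Greve and Nielsen [3]. In their model, two players remember the last $K$ action profiles. Each either repeats a remembered action or best responds to a belief obtained by iterative reasoning of depth at most $n$. A game is then chosen so that its unique, strict Nash equilibrium is never reached.

The first question is how few actions the game needs. The game in [3] has $K+n+2$ actions per player, but it does not always keep the players away from the equilibrium (Remark 1). Its proof can be repaired by using $nK+2$ actions. We construct games that need only $2K+\lceil n/2\rceil+1$ actions (Proposition 1).

The second question is whether any other construction can do better. For $n\ge4$ none can (Proposition 2). Thus, in the worst case, one period of memory is worth exactly four levels of reasoning. Moreover, for $n\ge 4$, *each* player must have at least $2K+\lfloor n/2\rfloor$ actions, however many the opponent has (Proposition 3). We show that the formula fails for $n=2$, and we leave $n=3$ open.

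The closest positive result is due to Hurkens [5]. He proves that best responses to recent play lead to a minimal curb set when memory is long enough, and he also considers imitating and more sophisticated players. The idea of collecting successive best responses in memory comes from his work. Matros [8] studies adaptive play with agents who anticipate their opponents. Hart and Mas-Colell [4] obtain convergence to pure equilibria with two periods of recall, but they use experimentation, which is excluded here. Liu and Ziegler [7] find the smallest game in which cumulative best-response reasoning excludes a rationalizable action; their model has no repeated play and no bound on depth. To our knowledge, the trade-off between memory, depth and game size has not been determined before.

We use three known tools: imitation games (McLennan and Tourky [9]), the cut-and-choose procedure of fair division (see Brams and Taylor [2]), and the path of Lemke and Howson [6].

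## Basic model

### Nash equilibrium and curb sets

Let $G=(A_1,A_2,u_1,u_2)$ be a finite two-person game, with payoffs extended linearly to mixed actions. Its *size* is $\max\{|A_1|,|A_2|\}$. The opponent of player $i$ is $j$. For $Y\subset A_j$, let $b_i(Y)$ be the set of pure best responses to the individual actions in $Y$. Let $\beta_i(Y)\supset b_i(Y)$ be the set of pure best responses to probability distributions on $Y$.

**Definition 1** (Basu and Weibull [1]) A nonempty set $C_1\times C_2$ is a *curb set* if $\beta_i(C_j)\subset C_i$ for both players.

Every curb set contains a minimal curb set and the support of a Nash equilibrium. We say that $G$ has a *unique, strict equilibrium* if it has exactly one Nash equilibrium in mixed actions and that equilibrium is strict. The equilibrium is then the only minimal curb set.

**Lemma 1** *Every game $G'$ sufficiently close to $G$ satisfies $\beta_i'(Y)\subset\beta_i(Y)$ for all $i$ and $Y$. If $G$ has a unique, strict equilibrium, then the same profile is the unique, strict equilibrium of every sufficiently close $G'$.*

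**Proof** If $a\notin\beta_i(Y)$, the loss from playing $a$ is bounded away from zero on the compact set of beliefs on $Y$. It stays positive after a small change of payoffs, and there are finitely many pairs $(a,Y)$.

As $G'\to G$, all equilibria of $G'$ approach the equilibrium $(z_1,z_2)$ of $G$. By strictness, $z_i$ is the only best response in $G'$ to mixed actions near $z_j$. Hence these equilibria equal $(z_1,z_2)$. □

### Motivating example

Consider the game in Table 1, where $\delta>0$ is small.

**Table 1** A game that defeats one period of memory and four levels of reasoning

| Player 1\2 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| 1 | 0, 1 | 2, 0 | 4, 0 | 6, 0 | 0, 0 |
| 2 | 1, 0 | 0, 1 | 2, 0 | 4, 0 | 0, 0 |
| 3 | 1−δ, 0 | 1, 0 | 0, 1 | 2, 0 | 0, 0 |
| 4 | 1−2δ, 0 | 1−δ, 0 | 1, 0 | 0, 1 | 0, 0 |
| 5 | 1−3δ, 0 | 1−2δ, 0 | 1−δ, 0 | 1, 0 | 10, 2 |

Player 2 wants to match player 1. Against a belief on $\{1,2,3,4\}$, player 1 chooses an action only if every lower number has positive probability. One period of memory supplies at most two numbers. Player 1 can add a third at the first level of reasoning, and player 2 can copy it at the second. The next two levels add the fourth number. Action 5, which leads to the equilibrium $(5,5)$, would require a fifth level.

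### Dynamic model and behavior rules

We use the model of [3]. The game is played in periods $t=1,2,\ldots$ from an arbitrary initial profile. The *history* $h$ consists of the last $\min\{K,t-1\}$ profiles, and $H_i$ is the set of actions of player $i$ in $h$. Define

$$R_i^1=H_i\cup b_i(H_j),\qquad R_i^{d}=H_i\cup\beta_i(R_j^{d-1})\quad(d\ge2).\tag{1}$$

These sets increase with $d$, $H_1$ and $H_2$. For $n\ge2$, $R_i^n$ is exactly the set of actions that can be prescribed by the S0-rules (repetition) and the M$n$-rules (reasoning of depth at most $n$) of [3].

Fix $K\ge1$ and $n\ge2$. An action in $R_i^n$ is *available*, and a sequence of profiles is *feasible* if it uses only available actions after the first period. An *$n$-sophisticated learning mechanism* selects an available action for each player in each period, possibly at random. The *uniform mechanism* draws the two actions independently and uniformly from $R_1^n$ and $R_2^n$. Like every mechanism in [3], it is specified before the game is.

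**Definition 2** A game is a *$(K,n)$-trap* if it has a unique, strict equilibrium and, from some initial profile, no feasible sequence reaches that equilibrium.

**Remark 1** The game in Table 2 of [3] has a cycle of $K+n+1$ actions. Player 1's best response to $s$ is $s$, and player 2's is the successor of $s$ on the cycle. The equilibrium action is a best response of player 1 to the uniform belief on the cycle. The proof in [3] asserts that beliefs have at most $K+n$ actions in their support. However, for $K=3$ and $n=2$ the sequence

$$(1,1),\ (2,1),\ (3,1),\ (4,2),\ (5,3),\ (7,3),\ (7,7)$$

is feasible and ends at the equilibrium. Indeed, in period 6 we have $R_2^1=\{1,2,3\}\cup\{4,5,6\}$. Each level in (1) can add $K$ actions, so the valid bound on supports is $nK$. With a cycle of $nK+1$ actions, the proof and the qualitative conclusion of [3] stand.

## Impossibility of learning

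For $N\ge3$, let $G_N$ have action sets $\{1,\ldots,N\}$, and put $\delta=3^{-N}$. Player 1's payoff from $k$ against $s<N$ is

$$v(k,s)=\begin{cases}2(s-k)&\text{if }k\le s,\\ 1-\delta(k-s-1)&\text{if }k>s.\end{cases}$$

Against $N$, set $v(N,N)=2N$ and $v(k,N)=0$ for $k<N$. Player 2 receives 2 at $(N,N)$, 1 at the other diagonal profiles, and 0 elsewhere. Table 1 shows $G_5$.

**Proposition 1** *Let $K\ge1$, $n\ge2$ and $N\ge2K+\lceil n/2\rceil+1$. Every game sufficiently close to $G_N$ has the unique, strict equilibrium $(N,N)$, which gives both players their highest payoff. From any initial profile in $\{1,\ldots,N-1\}^2$, no $n$-sophisticated learning mechanism with memory $K$ ever plays action $N$.*

**Proof** Both payoffs are strictly highest at $(N,N)$. By Lemma 1, it suffices to prove the other claims for $G_N$ itself. For $k<N$,

$$v(k+1,s)-v(k,s)\ \begin{cases}=-\delta&\text{if }s<k,\\ =1&\text{if }s=k,\\ =-2&\text{if }k<s<N,\\ \ge0&\text{if }s=N.\end{cases}\tag{2}$$

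We first derive two properties of $v$.

(V1) *If $k<k'$ and $s\notin\{k,N\}$, then $v(k,s)>v(k',s)$.*

To see this, sum (2) over rows $k,\ldots,k'-1$. If $s<k$, all terms are negative. If $s>k$, the first term is $-2$, at most one term is $1$, and the rest are negative.

(V2) *If a belief $q$ satisfies $v(k,q)\ge v(k+1,q)$ for every $k<N$ in its support, then $q_N=1$.*

Put $T_k=q_k+\cdots+q_{N-1}$ and $T_N=0$. By (2), $q_k\le2T_{k+1}+\delta T_1$ for each $k<N$ in the support, and this is trivial outside the support. Thus $T_k\le3T_{k+1}+\delta T_1$ for all $k<N$. It follows that $T_1\le\delta T_1(1+3+\cdots+3^{N-2})\le T_1/2$, so $T_1=0$.

Player 2's payoffs give $\beta_2(X)\subset X$ for every $X$. In a Nash equilibrium $(\sigma,q)$, every action in the support of $q$ therefore lies in the support of $\sigma$, and so is a best response of player 1 to $q$. By (V2), $q_N=1$, and then $\sigma_N=1$. This proves uniqueness.

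For $Y\subset\{1,\ldots,N-1\}$, let $\mu(Y)$ be the least positive integer outside $Y$. By (V1),

$$\beta_1(Y)\subset\{1,\ldots,\mu(Y)\}\subset Y\cup\{\mu(Y)\}.$$

Suppose that action $N$ does not occur in the history. Put $W_0=H_1\cup H_2$ and $W_{l+1}=W_l\cup\{\mu(W_l)\}$. For $l<\lceil n/2\rceil$,

$$\mu(W_l)\le|W_l|+1\le2K+l+1\le N-1.$$

Hence $N\notin W_{\lceil n/2\rceil}$. Induction on $d\le n$ in (1) gives

$$R_1^d\subset W_{\lceil d/2\rceil},\qquad R_2^d\subset W_{\lfloor d/2\rfloor}.$$

So action $N$ is unavailable to both players, and it does not occur in the next history either. □

In a cycle, every remembered action starts its own chain of best responses, so memory and depth multiply. In $G_N$, all chains lead to the same first missing number, so they only add.

## Possibility of learning

We now prove the matching lower bound. Say that player $i$ *holds* $X$ if $X\subset H_i$. A short history can be extended to length $K$ by repetition, so we consider only histories of length $K$.

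**Lemma 2** *Let $a\in R_i^n$ and $X\subset H_i\cup\{a\}$ with $|X|\le K$. There is a feasible continuation after which player $i$ holds $X$ and $H_j$ is unchanged.*

**Proof** We may assume $a\in X$. Then one of the $K$ positions in player $i$'s record is not needed to hold $X\setminus\{a\}$. Let both players replay the oldest remembered profile. This rotates the history without changing $H_1$ or $H_2$. When the spare position is the oldest, player $i$ plays $a$ instead. □

We call this *loading* $a$. A set can be loaded one action at a time if the actions being kept make it available and the player's total does not exceed $K$. Other actions left in memory do no harm, because the sets in (1) are monotone.

**Lemma 3** *Suppose that from every history some feasible continuation makes an action of a minimal curb set available. Then, under the uniform mechanism, play almost surely stays in one minimal curb set from some period on.*

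**Proof** Let the player concerned choose that action and repeat it, while the opponent best responds to it. The history then comes to lie in the curb set, and by (1) play never leaves it. Under the uniform mechanism, histories form a finite Markov chain in which every feasible transition has positive probability. Absorption is therefore almost sure. □

### The exact threshold

**Proposition 2** *Let $K\ge1$ and $n\ge4$. Suppose that each player has at most $2K+\lceil n/2\rceil-1$ actions that belong to no minimal curb set. Then, from every initial profile, the uniform mechanism almost surely settles in a minimal curb set.*

**Proof** Treat $A_1$ and $A_2$ as disjoint, and let $Z$ be the set of actions that belong to minimal curb sets. Write $n=2m-\theta$ with $\theta\in\{0,1\}$, so that $m=\lceil n/2\rceil$ and $n\ge4+\theta$. By Lemma 3, it suffices to derive a contradiction from the assumption that, starting from some history, no action in $Z$ can ever be made available.

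*Step 1: A starting action.* Draw an arc from each action to each of the opponent's pure best responses to it. By Lemma 2, the players can load any action reachable along arcs from a remembered one. Choose a reachable strongly connected component $Q$ with no outgoing arc. Then $Q\cap Z=\emptyset$.

The set $Q$ contains at least two actions of each player. Otherwise, one player's only action in $Q$ would be the unique best response to each opposing action in $Q$, and hence to their mixtures. Then $Q$ would form a curb set and would meet $Z$.

Starting from $Q$, repeatedly add all actions outside $Z$ that are best responses to beliefs on the opponent's current set. This ends with a pair $(P_1,P_2)$ disjoint from $Z$, which cannot be a curb set. After relabeling the players, we may assume that $\beta_2(P_1)$ meets $Z$.

Take a shortest path in $Q$ between two distinct actions of player 1. It begins $x_0\to x_1\to x_2$, with $x_0\ne x_2$ in $A_1$. Player 1 loads $x_0$ and keeps it for the rest of the proof.

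*Step 2: Layers.* Put $S_0=\{x_0\}$ and, for $k\ge1$,

$$S_k=\begin{cases}\beta_2(S_{k-1})\setminus Z&\text{if $k$ is odd},\\ \{x_0\}\cup\big(\beta_1(S_{k-1})\setminus Z\big)&\text{if $k$ is even}.\end{cases}$$

By induction, $S_k\subset S_{k+2}$. Also $x_1\in S_1=b_2(\{x_0\})$ and $x_2\in S_2$. The limits of the even and odd terms contain $Q$ and are closed under the operation of Step 1, so they contain $P_1$ and $P_2$. Hence there is a least even $\ell$ such that $\beta_2(S_\ell)$ meets $Z$, and $\ell\ge2$.

The *layers* $L_k=S_k\setminus S_{k-2}$ are nonempty for $2\le k\le\ell$. Otherwise the recursion would give $S_\ell=S_{\ell-2}$, contrary to the choice of $\ell$.

At a given history, say that $S_k$ *has depth $d$* if it is contained in its owner's set $R^d$. Both $S_0$ and $S_1$ have depth 1. We use three facts.

- (a) If $S_k$ has depth $d$, then $S_{k+1}$ has depth $d+1$.
- (b) If $S_k$ has depth $d$ and $d+2\le n$, then $L_{k+2}$ is available. Once it is loaded, $S_{k+2}$ has depth $d$.
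- (c) $S_\ell$ never has depth $n-1$.

Fact (a) follows from (1), because $x_0$ is held. Fact (b) follows from (a), because held actions belong to every $R^d$. If (c) failed, an action in $Z$ would be available.

By (a) and (c), $\ell\ge n$, and so $\ell\ge2m$. Define

$$e=\ell-2m+4,\qquad f=e-1+2\theta.$$

Then $e$ is even with $4\le e\le\ell$, and $f$ is odd with $3\le f\le\ell-1$. Each of $S_\ell$ and $S_{\ell-1}$ has at most $2K+m-1$ elements. Removing $m-2$ layers from the former and $m-2-\theta$ layers from the latter gives

$$|S_e|\le2K+1,\qquad|S_f|\le2K+1+\theta.\tag{3}$$

*Step 3: Player 1 cuts and player 2 chooses.* Let $p$ be the largest even number in $[2,e]$ such that

$$|S_{p-2}\setminus\{x_0,x_2\}|\le K-1.\tag{4}$$

Such a number exists because $p=2$ qualifies. Either $p=e$ or $|S_p|\ge K+2$. In both cases, (3) gives

$$|S_e\setminus S_p|\le K-1.\tag{5}$$

Player 2's sets $S_{p-1}\setminus S_1$ and $S_f\setminus S_{p-1}$ together have at most $2K+\theta$ elements. So one of the following cases applies.

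*Case 1: $|S_{p-1}\setminus S_1|\le K$.* Player 2 loads $L_3,L_5,\ldots,L_{p-1}$ in order, using (b) with $d=1$. Then $S_{p-1}$ has depth 1, and $S_p$ has depth 2.

Next, player 1 loads $L_{p+2},\ldots,L_e$, using (b) with $d=2$. By (5), there is room for these layers and $x_0$. Now $S_e$ has depth 2. By (a), $S_\ell$ has depth $2+\ell-e=2m-2\le n-1$, which contradicts (c).

*Case 2: $|S_f\setminus S_{p-1}|\le K-1+\theta$.* If $\theta=0$, player 2 first loads $x_1$ and keeps it, so that $x_2\in R_1^1$. If $\theta=1$, we use only that $x_2\in R_1^2$, which holds because $x_0$ is held. In either case $x_2\in R_1^{1+\theta}$.

Player 1 loads $L_2,L_4,\ldots,L_{p-2}$, omitting $x_2$. There is room by (4), and (b) applies with $d=1+\theta$ because $x_2$ already belongs to $R_1^{1+\theta}$. Then $S_{p-2}$ has depth $1+\theta$, and $S_{p-1}$ has depth $2+\theta$.

Next, player 2 loads $L_{p+1},\ldots,L_f$, using (b) with $d=2+\theta$. This is allowed because $n\ge4+\theta$, and there is room by the assumption of this case. Now $S_f$ has depth $2+\theta$. By (a), $S_\ell$ has depth $2+\theta+\ell-f=n-1$, which again contradicts (c). □

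In a game with a unique, strict equilibrium, each player has exactly one action in $Z$. Combining Propositions 1 and 2 gives the main result.

**Corollary** *For all $K\ge1$ and $n\ge4$, the minimum size of a $(K,n)$-trap is*

$$2K+\lceil n/2\rceil+1.$$

*Equivalently, for $n\ge4$, the least memory with which some $n$-sophisticated mechanism learns the equilibrium, from every initial profile, in all $N\times N$ games with a unique, strict equilibrium is*

$$\max\Big\{1,\ \Big\lceil\tfrac12\big(N-\lceil n/2\rceil\big)\Big\rceil\Big\}.$$

In particular, when $n\ge4$ and $K\ge\lfloor n/2\rfloor+2$, no choice of payoffs yields a trap with the $K+n+2$ actions of [3]. When $K\le\lfloor n/2\rfloor$, fewer actions suffice.

### Games with unequal numbers of actions

One might hope to make one action set much smaller by making the other very large. Uniqueness of the equilibrium prevents this.

**Proposition 3** *Let $K\ge1$ and $n\ge4$, and let $G$ have a unique, strict equilibrium. If some player has fewer than $2K+\lfloor n/2\rfloor$ actions, then the uniform mechanism converges almost surely to the equilibrium from every initial profile.*

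A game is *nondegenerate* if no mixed action has more pure best responses than the size of its support. Such games are dense. We use the following form of the Lemke–Howson theorem ([6]; see von Stengel [10]). In a nondegenerate game, for each $a\in A_1$ there are mixed actions $y^0,\ldots,y^L$ of player 2, with supports $Y^0,\ldots,Y^L$, such that:

- (i) $y^0$ is the pure best response to $a$, and $y^L$ is part of a Nash equilibrium;
- (ii) the set $B^l$ of pure best responses to $y^l$ has exactly $|Y^l|$ elements;
- (iii) $Y^{l+1}\subset\beta_2(B^l\cup\{a\})$ and $|Y^{l+1}|\le|Y^l|+1$.

These are player 2's successive nonzero vertices, normalized, on the path with missing label $a$. For (iii), note that while player 2 pivots from $y^l$ to $y^{l+1}$, player 1's vertex is fixed, is supported in $B^l\cup\{a\}$, and has $y^{l+1}$ as a best response.

**Proof** Let $(z_1,z_2)$ be the equilibrium. Suppose that, from some history, neither $z_1$ nor $z_2$ can ever be made available. By Lemma 3 and the symmetry of this assumption, it suffices to show that $|A_1|\ge2K+\lfloor n/2\rfloor$. By Lemma 1, the assumption survives small changes of payoffs, so we may take $G$ to be nondegenerate.

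Choose $a\in H_1$, and let player 2 load $Y^0$. Suppose that player 1 holds $a$ and player 2 holds $Y^l$, with $|Y^l|<K$. By (ii), player 1 can load $B^l$ while keeping $a$. By (iii), player 2 can then load $Y^{l+1}$ in place of $Y^l$. Since $Y^L=\{z_2\}$ cannot be loaded, this process stops at some $l$ with $|Y^l|=K$. Player 2 keeps $Y^l$ from now on. The $K$ actions of $B^l$ then belong to $R_1^2$, whatever player 1 holds.

Let $V\subset R_1^d$ be nonempty, with $d\le n$. Then $z_1\notin V$, so $V\times\beta_2(V)$ is not a curb set. Hence

$$\beta_1(\beta_2(V))\subset R_1^{d+2}\quad\text{and}\quad\beta_1(\beta_2(V))\not\subset V.\tag{6}$$

Start with $X=\emptyset$, and apply (6) to $V=B^l\cup X\subset R_1^2$. Since $n\ge4$, player 1 can load an action outside $V$ while keeping $X$. Add this action to $X$. After $K$ repetitions, $|R_1^2|\ge2K$.

Finally, apply (6) to $V=R_1^2,R_1^4,\ldots$ at this history. We obtain $|R_1^{2\lfloor n/2\rfloor}|\ge2K+\lfloor n/2\rfloor-1$. This set excludes $z_1$, which gives the required bound. □

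Hence, for $n\ge4$, the smaller action set of a trap can fall below the size in Proposition 1 by at most one action if $n$ is even, and by at most two if $n$ is odd.

## Concluding remarks

### Extensions

Two variations of $G_N$ show the role of our assumptions.

*Depth two.* There is a $(K,2)$-trap with $N=K+4$ actions per player, so the formula in the Corollary fails for $n=2$ and $K\ge3$. Modify $G_N$ so that, against every action below $N$, action $N$ pays player 1 the amount $-1$ and pays player 2 an amount $\gamma\in(\frac1{N-1},\frac1{N-2})$.

Against beliefs on $\{1,\ldots,N-1\}$, player 1 never chooses $N$, and player 2 chooses it only if the belief has full support on this set. While $N$ is not remembered, $R_1^1\subset H_1\cup\{1,2\}$ has at most $N-2$ elements and $N\notin R_2^1$. So $N$ is never available.

For uniqueness, suppose that in an equilibrium $(\sigma,q)$ we have $q_N<1$. Let $q'$ be $q$ conditioned on $\{1,\ldots,N-1\}$. Each action $s$ in the support of $q'$ has $\sigma_s=\max_{k<N}\sigma_k>0$, and so is optimal against $q'$ among the first $N-1$ rows. Then (V2) forces $q'_{N-1}>0$, and (V1) forces $q'$ to have full support. Thus $\sigma_1=\cdots=\sigma_{N-1}$. But action $N$ is then strictly better for player 2 than any other, a contradiction. Hence $q_N=1$, and so $\sigma_N=1$.

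*A unique minimal curb set.* Proposition 3 fails if we assume only that a strict equilibrium is the unique minimal curb set. Fix $g\ge2$. Player 1 has actions $1,\ldots,N$ and $c_1,\ldots,c_g$. Player 2 has action $N$ and copies $(k,1),\ldots,(k,g)$ of each $k<N$. The payoffs are as follows.

- Player 2's payoff from a copy of $k$, or from $k=N$, is $v(k,s)$ against $s$ and $-k$ against every $c_r$.
- Against $(k,r)$, player 1 gets $\gamma\in(\frac1g,\frac1{g-1})$ from $k$ and $-1$ from any other numbered action. She gets $1$ from $c_r$ and $0$ from the other $c$'s.
- Against $N$, player 1 gets $1$ from $N$ and $0$ otherwise.

Action $k<N$ is player 1's best response to the uniform belief on its copies. Given a curb set, let $I$ be the set of numbers of player 2's best responses to beliefs on it. All copies of these numbers lie in the curb set, so player 1's actions in it include $I$. Thus $I\times I$ is a curb set of $G_N$, and $N\in I$. Hence the strict equilibrium $(N,N)$ is the unique minimal curb set.

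If a belief omits $N$ and a copy $(k,r)$, the equal mixture of the $c$'s other than $c_r$ is strictly better than $k$. Action $N$ is not a best response to such a belief either. Suppose that $N$ is not remembered. Let $W_0$ consist of the numbers held by player 1 and the numbers all of whose copies are held by player 2, so that $|W_0|\le K+\lfloor K/g\rfloor$. Take $N=K+\lfloor K/g\rfloor+\lceil n/2\rceil+1$, and define $W_l$ as in Proposition 1. By the same induction, for $d\le n$,

$$R_1^d\subset\{c_1,\ldots,c_g\}\cup W_{\lfloor d/2\rfloor},\qquad R_2^d\subset H_2\cup\{\text{copies of numbers in }W_{\lceil d/2\rceil}\}.$$

So $N$ is never available. For $K\ge2$ and $g=\lceil\sqrt K\rceil$, player 1 has at most $K+2\sqrt K+\lceil n/2\rceil+2$ actions. For large $K$ this is below the bound in Proposition 3.

### Practical implications and future directions

A designer who knows a bound on the size of the games to be played can use the Corollary to choose memory and depth. With at least four levels of reasoning, remembering about half as many periods as there are actions is enough. The players then need never try an action that is neither remembered nor a best response within their depth of reasoning. This guarantee concerns eventual convergence, and we have not bounded its speed.

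The minimum size of a $(K,3)$-trap remains open. Proposition 1 gives the upper bound $2K+3$. Our lower bounds do not apply, because they use four levels to load a new action into the second player's memory.

## References

1. Basu, K., & Weibull, J. W. (1991). Strategy subsets closed under rational behavior. *Economics Letters, 36*(2), 141–146.
2. Brams, S. J., & Taylor, A. D. (1996). *Fair division: From cake-cutting to dispute resolution*. Cambridge: Cambridge University Press.
3. Fujiwara-Greve, T., & Nielsen, C. K. (2021). Algorithms may not learn to play a unique Nash equilibrium. *Journal of Computational Social Science, 4*, 839–850.
4. Hart, S., & Mas-Colell, A. (2006). Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior, 57*(2), 286–303.
5. Hurkens, S. (1995). Learning by forgetful players. *Games and Economic Behavior, 11*(2), 304–329.
6. Lemke, C., & Howson, J. (1964). Equilibrium points of bimatrix games. *Journal of the Society for Industrial and Applied Mathematics, 12*(2), 413–423.
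7. Liu, S., & Ziegler, G. (2026). Robust downward reasoning and rationalizability. arXiv:2611.41416.
8. Matros, A. (2003). Clever agents in adaptive learning. *Journal of Economic Theory, 111*(1), 110–124.
9. McLennan, A., & Tourky, R. (2010). Imitation games and computation. *Games and Economic Behavior, 70*(1), 4–11.
10. von Stengel, B. (2002). Computing equilibria for two-person games. In R. J. Aumann & S. Hart (Eds.), *Handbook of game theory with economic applications* (Vol. 3, pp. 1723–1759). Amsterdam: North-Holland.
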